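\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Tc}{\Theta^{\circ}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Risk of the Two-Point E-Posterior: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"unwald showed that, in any regular one-dimensional exponential family, the e-posterior built from two-point priors assesses the risk of the maximum likelihood estimator at its Gaussian value, up to a relative error $O(n^{-1/2})$ that is uniform on compact intervals. We give a short proof of this theorem. In terms of the signed root of the loss, the function to be maximized has an {\em exact\/} expression that differs from the Gaussian one only through two ratios of standard deviations. A single inequality then compares the two functions on the whole interval, with no split into a central region and tails. The proof covers every sample size, including those that differ from the anticipated one, and gives an explicit constant.
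\end{abstract}

\section{Introduction and Overview}
The {\em e-posterior\/} of \citet{Grunwald23} lets a decision maker attach a data-dependent risk bound to any action, under a loss function that may be chosen after seeing the data. That such bounds are valid follows almost directly from their definition. Showing that they are also small takes work, because they involve a supremum over the parameter where a Bayesian would take an average. This is the task of Theorem~1 of \citet{Grunwald23}, the sole theorem of that paper, stated in its Supplementary Material. For a suitable e-posterior on a one-dimensional exponential family, it puts the bound at about $1.45/n$, against the benchmark $1/n$ of the normal location model. Our purpose is to give a simpler proof of that theorem.

\paragraph{The Idea}
The original proof approximates the family by a Gaussian one in a shrinking window around the estimator, and controls the remaining parameters by a separate tail bound. We instead write the Kullback--Leibler (KL) divergence as an exact quadratic in two ways, once in the mean and once in the canonical parameter. The log-likelihood ratio involves the product of a difference of means and a difference of canonical parameters. In this product one standard deviation ends up in the numerator and another in the denominator, and their ratio is all that distinguishes the family from a Gaussian one.

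\paragraph{Formal Definitions}
We use the framework of \citet{Grunwald23}. An {\em e-collection\/} for a model $\{P_\theta:\theta\in\Theta\}$ consists of statistics $S_\theta=S_\theta(Y)\in[0,\infty)$ with $\E_{Y\sim P_\theta}[S_\theta]\le 1$. Given a real-valued loss function $L$, the {\em e-posterior\/} and the {\em risk assessment\/} of an action $a$ are
\begin{equation}\label{eq:risk}
\bar P(\theta\mid y):=\frac{1}{S_\theta(y)},\qquad
\bar R(y,a):=\sup_{\theta}\ \bar P(\theta\mid y)\,L(\theta,a).
\end{equation}

A {\em regular one-dimensional exponential family\/} has densities $e^{\beta\phi(x)-\psi(\beta)}$ relative to a measure $\mu$, where $\phi$ is not almost everywhere constant and the set on which $\psi(\beta)=\log\int e^{\beta\phi}d\mu$ is finite is a nonempty open interval. We take from the literature only the textbook fact that $\psi$ is infinitely differentiable on this interval, with $\psi'$ the mean and $\psi''>0$ the variance of $\phi$ \citep{BN78}. We index the family by its mean $\theta$, which ranges over an open interval $\Theta$, and write $p_\theta$ for the density, $\beta(\theta)$ for the canonical parameter and $\sigma(\theta)$ for the standard deviation of $\phi$. Thus $\sigma$ is smooth and positive, and $\beta'=1/\sigma^2$. The KL divergence for one outcome and its derivatives are
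\begin{gather}
D(u\|v)=\psi(\beta(v))-\psi(\beta(u))-u\,(\beta(v)-\beta(u)),\label{eq:KL}\\
\partial_u D(u\|v)=\beta(u)-\beta(v),\qquad \partial_v D(u\|v)=\frac{v-u}{\sigma(v)^2}.\label{eq:dKL}
\end{gather}
So $D$ strictly increases when either argument moves away from the other. It tends to infinity as $v$ approaches either end of $\Theta$: by strict convexity of $\psi$ if $\beta(v)\to\pm\infty$, and otherwise because $\psi(\beta(v))\to\infty$ by Fatou's lemma.

Given an anticipated sample size $n^*>0$, there are therefore unique $\theta^-<\theta<\theta^+$, depending continuously on $\theta$, such that
\begin{equation}\label{eq:pm}
D(\theta\|\theta^-)=D(\theta\|\theta^+)=1/n^*.
\end{equation}
For an i.i.d.\ sample $y=(x_1,\dots,x_n)$, the {\em two-point e-collection\/} and the loss are
\begin{equation}\label{eq:twopoint}
S_\theta(y):=\frac{p_{\theta^-}(y)+p_{\theta^+}(y)}{2\,p_\theta(y)},\qquad L(\theta,a):=2D(a\|\theta).
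\end{equation}
Our action is $\hat\theta=n^{-1}\sum_i\phi(x_i)$, which is the maximum likelihood estimator whenever it lies in $\Theta$. Neither $S_\theta$ nor $L$ depends on how the family is parameterized, so using the mean loses no generality.

\paragraph{Contents of this Paper}
After two examples, Section~\ref{sec:validity} recalls why (\ref{eq:risk}) is a valid risk bound. Section~\ref{sec:theorem}, which does not depend on it, states and proves the theorem. Section~\ref{sec:capped} recovers a by-product of the original proof, and Section~\ref{sec:discussion} compares the two arguments and discusses earlier work.

\subsection{Examples of Two-Point E-Collections}
\begin{example}\label{ex:normal}{\bf [Normal Location]}
This calculation is due to \citet{Grunwald23}. With unit variance, $\theta^\pm=\theta\pm\sqrt{2/n^*}$. Putting $t=n\sqrt{2/n^*}\,(\hat\theta-\theta)$ gives $S_\theta=e^{-n/n^*}\cosh t$, and hence
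\begin{equation}\label{eq:h}
L(\theta,\hat\theta)\,\bar P(\theta\mid y)=\frac{n^*}{n^2}\,e^{n/n^*}\,h(t),\qquad h(t):=\frac{t^2}{e^t+e^{-t}}.
\end{equation}
On $t>0$, the derivative $(\log h)'=2/t-\tanh t$ strictly decreases from $\infty$ to $-1$. So the even function $h$ has exactly two maximizers $\pm t^*$. Numerically,
\[
t^*=2.0653\ldots,\qquad \kappa:=h(t^*)=0.5322\ldots,\qquad e\kappa=1.4467\ldots
\]
\end{example}

\begin{example}{\bf [Poisson]}
Here $\theta^\pm=\theta e^{s_\pm}$, where $s_-<0<s_+$ solve $e^s-1-s=1/(n^*\theta)$. These roots differ in absolute value and vary with $\theta$, and the loss is not quadratic. The theorem says that, in every family, such departures from Example~\ref{ex:normal} together cost only a factor $1+O(n^{-1/2})$.
\end{example}

\section{Validity of the Risk Assessment}\label{sec:validity}
For completeness we include Proposition~1 of \citet{Grunwald23}, which gives $\bar R$ its meaning for arbitrary models and losses. Its proof was already only a few lines long, and we claim no novelty for it. We use the conventions $1/0=\infty$ and $0/0=0\cdot\infty=0$.

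\begin{proposition}\label{prop:valid}{\bf [Validity]}
Take any e-collection, and suppose that for each action $a$ some $\theta$ has $L(\theta,a)\ge0$. Let $\delta$ be a decision rule, $U$ any further random variable and $b$ a positive weight function. Put $M:=\sup_{y,u,\theta}b(y,u,\theta,\delta(y))\,\bar R(y,\delta(y))$. If $Y\sim P_\theta$, then
\[
\E\left[\frac{L(\theta,\delta(Y))}{\bar R(Y,\delta(Y))}\right]\le1,\qquad
\E\big[\,b(Y,U,\theta,\delta(Y))\,L(\theta,\delta(Y))\,\big]\le M.
\]
\end{proposition}
\begin{proof}
By assumption $\bar R\ge0$, and for the second claim we may suppose $M<\infty$. It suffices to show that $L/\bar R\le S_\theta$ and $bL\le MS_\theta$ pointwise. Both are clear where $L\le0$. Where $L>0$, the first rearranges $\bar R\ge L/S_\theta>0$, and the second follows on multiplying it by $b\bar R\le M$.
\end{proof}

An {\em e-posterior minimax rule\/} minimizes $\bar R(y,\cdot)$ for each $y$, so by definition no other rule has a smaller assessment. The original hypothesis reads $\sup_\theta L(\theta,a)\ge0$. This differs from ours only when the supremum is zero and unattained, a case that has to be excluded: with $\Theta=\{1,2,\dots\}$, $S_\theta\equiv1/\theta$, $L(1,a)=-2$ and $L(\theta,a)=-1/\theta$ for $\theta\ge2$, one gets $\bar R=-1$ and $L(1,a)/\bar R=2$.

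\section{The Theorem for One-Dimensional Exponential Families}\label{sec:theorem}
We return to the e-collection and loss (\ref{eq:twopoint}), with the model restricted to a compact interval.

\begin{theorem}\label{thm:main}{\bf [\citealp{Grunwald23}, Theorem 1]}
Fix a regular one-dimensional exponential family, a compact interval $\Tc\subset\Theta$ of length $w>0$, and $0<c\le1$. There is a constant $C^*$ such that, for all $n\ge1$, all $n^*$ with $c\le n^*/n\le1/c$, and all samples $y$ of size $n$ with $\hat\theta\in\Tc$,
\begin{equation}\label{eq:main}
\max_{\theta\in\Tc}\ L(\theta,\hat\theta)\,\bar P(\theta\mid y)
=\frac1n\cdot\frac{n^*}{n}\cdot e^{n/n^*}\cdot\kappa\cdot f_n,
\qquad\text{where } |f_n-1|\le\sqrt{C^*/n}.
\end{equation}
For $n^*=n$ the maximum is thus $1.4467\ldots\cdot f_n/n$.
\end{theorem}

The condition $w>0$ is implicit in the original statement, as the maximum is zero if $\Tc=\{\hat\theta\}$. The condition $\hat\theta\in\Tc$ appears in the precise form of that statement, and it is needed too: by (\ref{eq:h}), $f_n\to0$ in the normal family if $\hat\theta$ stays at a fixed positive distance from $\Tc$.

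\subsection{Proof of Theorem~\ref{thm:main}}
For any $u,v\in\Theta$ there are points $\xi,\eta$ between $u$ and $v$ such that
\begin{equation}\label{eq:taylor}
|\beta(v)-\beta(u)|=\frac{\sqrt{2D(u\|v)}}{\sigma(\xi)},\qquad
|v-u|=\sigma(\eta)\sqrt{2D(u\|v)}.
\end{equation}
Both equalities are Taylor's formula with Lagrange remainder. For the first, expand $\psi$ around $\beta(u)$ in (\ref{eq:KL}). For the second, expand $D(\cdot\|v)$ around $v$, noting from (\ref{eq:dKL}) that its second derivative is $1/\sigma^2$.

\paragraph{Step 1: An Exact Identity}
Put $d:=\sqrt{2/n^*}$ and, for $\theta\in\Tc$,
\[
t=t(\theta):=nd\cdot\sgn(\hat\theta-\theta)\sqrt{2D(\hat\theta\|\theta)},
\qquad\text{so that}\quad L(\theta,\hat\theta)=\frac{n^*t^2}{2n^2}.
\]
By (\ref{eq:pm}) and (\ref{eq:taylor}), there are $\xi_\pm$ between $\theta$ and $\theta^\pm$, and $\eta$ between $\theta$ and $\hat\theta$, with
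\begin{equation}\label{eq:factors}
\beta(\theta^\pm)-\beta(\theta)=\pm\frac{d}{\sigma(\xi_\pm)},\qquad
\hat\theta-\theta=\frac{\sigma(\eta)\,t}{nd}.
\end{equation}
Write $\rho_\pm:=\sigma(\eta)/\sigma(\xi_\pm)$. The form of the densities and (\ref{eq:KL}) then give
\[
\log\frac{p_{\theta^\pm}(y)}{p_\theta(y)}
=n\big(\beta(\theta^\pm)-\beta(\theta)\big)(\hat\theta-\theta)-nD(\theta\|\theta^\pm)
=\pm\rho_\pm t-\frac{n}{n^*}.
\]
Substituting in (\ref{eq:twopoint}), we obtain the general form of (\ref{eq:h}):
\begin{equation}\label{eq:identity}
L(\theta,\hat\theta)\,\bar P(\theta\mid y)=\frac{n^*}{n^2}\,e^{n/n^*}\,g(\theta),
\qquad g(\theta):=\frac{t^2}{e^{\rho_+t}+e^{-\rho_-t}}.
\end{equation}
In particular, $\kappa f_n=\max_{\Tc}g$.

\paragraph{Step 2: One Estimate for All $\theta$}
Choose $v^-<\min\Tc$ and $v^+>\max\Tc$ with $D(\min\Tc\|v^-)=D(\max\Tc\|v^+)=1/c$. For $\theta\in\Tc$ we have $D(\theta\|v^\pm)\ge1/c\ge1/n^*$, so $\theta^\pm$, $\xi_\pm$ and $\eta$ all lie in the fixed interval $[v^-,v^+]$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extremes of $\sigma$ on this interval, let $\Lambda$ be the maximum of $|\sigma'|$ there, and put $m:=\sigma_{\min}/\sigma_{\max}\in(0,1]$. Then $\rho_\pm\ge m$. The hypothesis on $n^*$ says that $nd\ge\sqrt{2cn}$ and $d\le2/\sqrt{2cn}$, so (\ref{eq:taylor}) yields
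\[
|\rho_\pm-1|\le\frac{\Lambda}{\sigma_{\min}}\big(|\hat\theta-\theta|+|\theta-\theta^\pm|\big)
\le\frac{\Lambda}{m}\Big(\frac{|t|}{nd}+d\Big)
\le\frac{\Lambda\,(|t|+2)}{m\sqrt{2cn}}=:\varepsilon.
\]
Hence the denominators of $g(\theta)$ and $h(t)$ are within a factor $e^{\varepsilon|t|}$ of each other, and both are at least $e^{m|t|}$. The larger of $g(\theta)$ and $h(t)$ is therefore at most $t^2e^{-m|t|}$, and the smaller is at least $e^{-\varepsilon|t|}\ge1-\varepsilon|t|$ times the larger. It follows that, for every $\theta\in\Tc$,
\begin{equation}\label{eq:uniform}
|g(\theta)-h(t(\theta))|\le\varepsilon\,|t|^3e^{-m|t|}\le\frac{K}{\sqrt n},
\qquad K:=\frac{\Lambda}{m\sqrt{2c}}\ \sup_{s\ge0}\,(s+2)s^3e^{-ms}<\infty.
\end{equation}

\paragraph{Step 3: Taking the Maximum}
Since $h\le\kappa$, (\ref{eq:uniform}) gives $f_n\le1+K/(\kappa\sqrt n)$. For the lower bound, note that $|t(\theta)|$ is continuous and vanishes at $\hat\theta$. At an endpoint of $\Tc$ farthest from $\hat\theta$ it is at least $\sqrt{2cn}\,w/(2\sigma_{\max})$, by (\ref{eq:factors}). So if
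\[
n\ge n_0:=\frac{2}{c}\Big(\frac{\sigma_{\max}\,t^*}{w}\Big)^2,
\]
some $\theta\in\Tc$ has $|t(\theta)|=t^*$, and (\ref{eq:uniform}) at that point gives $f_n\ge1-K/(\kappa\sqrt n)$. If $n<n_0$, then $f_n\ge0>1-\sqrt{n_0/n}$. The theorem follows with $C^*=\max\{K^2/\kappa^2,\,n_0\}$.\qed

\section{Capped Posteriors}\label{sec:capped}
A decision rule satisfies Gr\"unwald's {\em Condition Zero\/} if its assessment is unchanged when $\bar P$ is replaced by $\min\{1,\bar P\}$. The original proof of Theorem~\ref{thm:main} shows along the way that this holds for $\hat\theta$ when $n=n^*$ is large. The same conclusion can be read off from (\ref{eq:uniform}).

\begin{corollary}{\bf [Condition Zero]}
In Theorem~\ref{thm:main}, let $n^*=n$ and let $\theta_n$ attain the maximum. Then $\bar P(\theta_n\mid y)\to e/\cosh t^*=0.678\ldots$ as $n\to\infty$, uniformly over samples with $\hat\theta\in\Tc$. For all large $n$, capping $\bar P$ at $1$ therefore leaves the maximum unchanged on all such samples.
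\end{corollary}
\begin{proof}
We have $g(\theta_n)=\kappa f_n\to\kappa$, so $h(t(\theta_n))\to\kappa$ by (\ref{eq:uniform}). As $h$ is continuous, vanishes at infinity and is maximized only at $\pm t^*$, this forces $|t(\theta_n)|\to t^*$. Dividing (\ref{eq:main}) by $L(\theta_n,\hat\theta)=t(\theta_n)^2/(2n)$ gives $\bar P(\theta_n\mid y)=2e\kappa f_n/t(\theta_n)^2\to e/\cosh t^*$. Each of these limits is uniform in the sample.
\end{proof}

\section{Additional Background and Discussion}\label{sec:discussion}
\paragraph{The Original Proof}
The only earlier proof of Theorem~\ref{thm:main} that we know of is that of \citet{Grunwald23}. It first bounds the risk outside a window of width of order $n^{-1/2}$ around $\hat\theta$. Inside the window it rescales by the Fisher information and expands the loss and the likelihoods, a computation whose details are left to the reader. It then follows the approximate maximizers, checks that one of them lies in both the window and $\Tc$, and compares the inner maximum with the outer bound. The argument is written out for $n=n^*$.

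Three ingredients of our proof come from there: the function $h$ with its maximum $\kappa$, the Taylor formula in the mean parameter, and the fact that the log-likelihood ratio is affine in $\hat\theta$, which is used there for the tail bound. What we add is the identity (\ref{eq:identity}) and the global estimate (\ref{eq:uniform}). The identity replaces the expansions and separates out the factor $(n^*/n^2)e^{n/n^*}$ exactly. The estimate makes the window, the separate tail bound and the tracking of maximizers unnecessary: the deviation of $\rho_\pm$ from $1$ grows at most linearly in $|t|$, while both functions decay exponentially. It also proves somewhat more than the theorem, since it approximates the entire risk curve.

\paragraph{Related Work}
Up to scaling, our coordinate $t$ is the signed root of the log-likelihood ratio, a classical means of bringing a model closer to the Gaussian one \citep{BN86}. \citet{Harremoes16} uses it, together with the variance function, to derive finite-sample tail inequalities in exponential families. The alternatives $\theta^\pm$ are connected, as Gr\"unwald points out, with the uniformly most powerful Bayesian tests of \citet{Johnson13}. The pointwise inequality behind Proposition~\ref{prop:valid} is a form of what \citet{Grunwald24} calls compatibility. \citet{Koning26} and \citet{BaiR26} place such validity statements in more general frameworks.

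\paragraph{Conclusion and Future Work}
In the right coordinate, the family enters the two-point risk curve only through the ratios $\rho_\pm$. Accordingly, compactness is needed only to keep $\sigma$ away from zero and infinity and to bound its slope. The identity (\ref{eq:identity}) itself holds on all of $\Theta$. It may thus be a useful starting point for a question we have not addressed, namely how the assessment behaves when $\hat\theta$ approaches the boundary of the parameter space as $n$ grows.

\end{document}
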